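# Sharp minimax constants for the estimation of polytopal density supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polytope in $\mathbb R^d$ is to be recovered from $n$ uniform points, the loss being the relative volume of the symmetric difference. For polygons with at most $r\ge4$ vertices, we show that the minimax risk is asymptotically equal to $(r-3)\ln\ln(n/r^3)/n$ whenever $r=o(n^{1/3})$. In any dimension and for fixed $r$, we obtain the asymptotic upper bound $(d-1)(r-d-1)(\ln\ln n)/n$ for polytopes with $r$ vertices or with $r$ facets. The constant is exact for facets, and exact up to a factor $1+O(r^{-1/(d-1)})$ for vertices. For polygons and for the facet classes, maximum likelihood misses it by a factor of exactly two. A single estimator attains the upper bound for all fixed $r$.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent points, uniformly distributed on an unknown convex body of $\mathbb R^d$, $d\ge2$. The problem is to recover this body with a small symmetric difference. The classical estimator is the convex hull of the sample, whose study goes back to Rényi and Sulanke [15] and Efron [9]. Its expected missing volume is of order $n^{-2/(d+1)}$ for smooth bodies and $(\ln n)^{d-1}/n$ for polytopes [2, 4]. The first rate is minimax over all convex bodies [13, 7].

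Brunel [7] showed that the second rate can be improved for $d\ge3$. He considered a polytope $\hat P_n$ of least volume among those that have at most $r$ vertices and contain the sample. For polytopes in the unit cube, his main theorem states that
$$\mathbb P_P\big[n|\hat P_n\triangle P|\ge x\big]\le C_d\,n^{2dr}e^{-x/2},\tag{1}$$
which gives a risk of order at most $r(\ln n)/n$. He also built an estimator that adapts to $r$, and conjectured that the minimax risk is $O(r/n)$ [7, Section 3.2]. The survey [8] records the bounds $1/n$ and $(\ln n)/n$ for fixed $r$.

This paper goes past the order of magnitude and studies the leading constant. We replace $n^{2dr}$ in (1) by $(\ln n)^{(d-1)(r-d-1)}$, up to a polynomial in $x$. We then construct an estimator whose risk bound is half of the one so obtained, and prove lower bounds. These match exactly in the plane, and in every dimension when facets are counted. For vertices in dimension $d\ge3$ they match as $r\to\infty$; the exact constant for a given $r$ remains open there. In particular, the conjecture of [7] fails for all $r\ge d+2$.

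Several ideas come from elsewhere. Iterated logarithms caused by logarithmically many scales occur in isotonic regression [10]. Our treatment of caps uses Macbeath regions, in the spirit of [4] and [14]. The estimator penalizes a code length, as in [5], and its selection step resembles the passage to a spread family in [1]. Localizing an empirical process bound to the region where errors can occur is a device from [11]. The lower bound for vertices uses maximal lattice-free simplices [3, 12].

Section 2 fixes the notation. Section 3 contains the results for known $r$, and Section 4 deals with adaptation. All proofs are in Section 5.

## 2 Notation and Definitions

Lebesgue measure is written $|\cdot|$. For a facet $F$, $|F|$ is its $(d-1)$-dimensional volume and $u_F$ its outer unit normal. Let $\mathcal K$ be the class of convex bodies in $\mathbb R^d$. For $r\ge d+1$, let $\mathcal P_r$ and $\mathcal F_r$ be the classes of full-dimensional polytopes with at most $r$ vertices and at most $r$ facets, respectively. They coincide if $d=2$. The symbol $\mathcal C_r$ stands for either of them, so that $\mathcal C_r\subseteq\mathcal F_m$ for $m=r^d$. We set
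$$\kappa_r=(d-1)(r-d-1),\qquad L=\ln\ln n .$$

As in [7], the normalized risk and minimax risk are
$$\mathcal Q_n(\hat G;\mathcal C)=\sup_{G\in\mathcal C}\mathbb E_G\frac{|\hat G\triangle G|}{|G|},\qquad \mathcal Q_n(\mathcal C)=\inf_{\hat G}\mathcal Q_n(\hat G;\mathcal C).$$
Upper bounds on them also bound the unnormalized risk for supports in $[0,1]^d$. The convex hull of the sample is $\hat K_n$.

A *cap* of a convex body is a nonempty intersection of it with an open halfspace. A set is *void* if it contains no point of the sample under consideration. Inequalities between vectors, strict or not, hold in every coordinate. Unless stated otherwise, the positive constants $c,C$ and those implied by $O,\lesssim,\asymp$ depend only on $d,r,m$, and statements involving $L$ are for $n\ge C$.

## 3 Estimation of polytopes

### 3.1 Upper bounds

Let $\hat P_n$ be a maximum likelihood estimator on $\mathcal C_r$, that is, a member of least volume containing the sample. It exists almost surely for $n>d$, by compactness.

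**Theorem 1.** *For all $n>d$ and $x\ge1$,*
$$\sup_{P\in\mathcal C_r}\mathbb P_P\left[n\frac{|\hat P_n\triangle P|}{|P|}\ge x\right]\le C(\ln n)^{\kappa_r}x^Ce^{-x/2}.$$

Integrating over $x\ge2\kappa_rL+C'\ln L$, with $C'$ large, gives the following.

**Corollary 1.** $\mathcal Q_n(\hat P_n;\mathcal C_r)\le(2\kappa_rL+C\ln L)/n$.

The likelihood can overlook a small cut of the support, and spend the spare facet on a cap that is void by chance. It then makes two errors. The next estimator, constructed in Section 5.3, avoids the second one. It need not be convex.

**Theorem 2.** *For each $m\ge d+1$ there is an estimator $\tilde P_n^{(m)}$ such that, for every class $\mathcal C_r\subseteq\mathcal F_m$,*
$$\mathcal Q_n(\tilde P_n^{(m)};\mathcal C_r)\le\frac{\kappa_rL+C\ln L}{n}.$$

### 3.2 Lower bounds

**Theorem 3.** *Let $\kappa_r'=\max\{r-d-1,\ (d-1)r-C_dr^{(d-2)/(d-1)}\}$, for a suitable $C_d$ depending only on $d$. Then*
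$$\mathcal Q_n(\mathcal F_r)\ge\frac{\kappa_rL-C\ln L}{n},\qquad\mathcal Q_n(\mathcal P_r)\ge\frac{\kappa'_rL-C\ln L}{n}.$$

**Corollary 2.** *For fixed $d$ and $r$,*
$$n\,\mathcal Q_n(\mathcal F_r)=(d-1)(r-d-1)\ln\ln n+O(\ln\ln\ln n).$$
*Every limit point of $n\mathcal Q_n(\mathcal P_r)/\ln\ln n$ equals $(d-1)r\,(1+O_d(r^{-1/(d-1)}))$.*

On $\mathcal F_r$, and so for polygons, the factor two in Corollary 1 cannot be lowered.

**Theorem 4.** *Let $r\ge d+2$. Every maximum likelihood estimator on $\mathcal F_r$ satisfies $\mathcal Q_n(\hat P_n;\mathcal F_r)/\mathcal Q_n(\mathcal F_r)\to2$.*

### 3.3 The case $d=2$

In the plane the number of vertices may grow with $n$.

**Theorem 5.** *Let $d=2$ and let $r=r_n\ge4$ satisfy $r^3/n\to0$. Then*
$$\mathcal Q_n(\mathcal P_r)=(1+o(1))\,\frac{(r-3)\ln\ln(n/r^3)}{n}.$$

The range ends where $r/n$ reaches $n^{-2/3}$, the minimax rate on all planar convex bodies.

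## 4 Adaptive estimation

To attain the constant of Theorem 2, one need not know $r$, whether vertices or facets are bounded, or even whether the support is a polytope.

**Theorem 6.** *There is an estimator $\tilde P_n^{\rm ad}$, depending only on the sample, such that for each fixed class $\mathcal C_r$ and all large $n$,*
$$\mathcal Q_n(\tilde P_n^{\rm ad};\mathcal C_r)\le\frac{\kappa_rL+(\ln L)^2}{n},\qquad\mathcal Q_n(\tilde P_n^{\rm ad};\mathcal K)\le\mathcal Q_n(\hat K_n;\mathcal K)+n^{-3/4}.$$

Since $\mathcal Q_n(\hat K_n;\mathcal K)\asymp\mathcal Q_n(\mathcal K)\asymp n^{-2/(d+1)}$ [7], this estimator also has the minimax rate on $\mathcal K$.

## 5 Proofs

### 5.1 Geometric lemmas

For $x$ in a convex body $K$, let $M(x)=(K-x)\cap(x-K)$ be the centered Macbeath region. Then
$$|M(x)|\le2|E|\quad\text{if $x$ lies in the cap }E,\tag{2}$$
$$E-x\subseteq dM(x)\quad\text{if $E\subseteq K$ is convex with centroid }x.\tag{3}$$
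The first fact holds by symmetry, and the second because $x-E\subseteq d(E-x)$.

**Lemma 1.** *For $K\in\mathcal K$ and $0<\theta\le1/2$, there is a countable family of convex subsets of $K$, called atoms, with the following properties. The constants depend only on $d$.*

(i) *Every cap $E$ contains an atom $A$ with $|A|\ge(1-\theta)|E|$.*

(ii) *$\sum_A|A\cap U|\le C\theta^{-2d^2}|U|$ for every measurable $U$.*

(iii) *All caps related to a given $A$ as in (i) lie in a set $A^*$ with $|A^*|\le C|A|$.*

*Proof.* Put $t=\theta/(2d)$ and $\rho=t^d/6$. Take a maximal family of caps satisfying pairwise $|E\triangle E'|>\rho\max(|E|,|E'|)$. To a member $E$ with centroid $x$, attach the atom $A=tx+(1-t)E$.

Let $E'$ be any cap. By maximality, some member $E$ has $|E|\ge(1-\rho)|E'|$ and $|E\triangle E'|\le t^d|E|/3$. Each point $z=tx+(1-t)y$ of $A$ is the centroid of $tE+(1-t)y\subseteq E$. By Grünbaum's inequality, a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So $z\notin E'$ would give $|E\setminus E'|\ge t^d|E|/e$, which is impossible. Hence $A\subseteq E'$, and $|A|\ge(1-t)^d(1-\rho)|E'|\ge(1-\theta)|E'|$.

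For (ii), fix $z$ and consider the members $E$ whose atom contains $z$. For each of them $tM(x)\subseteq M(z)$. By (2) and (3), $|E|\ge|M(z)|/2$ and $E-z\subseteq(2d/t)M(z)$. By John's theorem, all these caps lie in one ellipsoid $Z$ with $|Z|\lesssim\theta^{-d}|M(z)|$. Their halfspaces differ pairwise on a fraction $\gtrsim\theta^{2d}$ of $Z$. The traces of halfspaces on a ball have a Lipschitz parametrization by $S^{d-1}\times[-1,1]$. So $z$ lies in $O(\theta^{-2d^2})$ atoms, and (ii) follows by integration.

For (iii), apply an affine map after which $A$ contains the unit ball and $|A|\le C$. A convex set of volume at most $2|A|$ containing that ball has bounded diameter. ∎

**Lemma 2.** *Let $Q\in\mathcal F_m$ and $\epsilon\le1/2$. Let $B(Q,\epsilon)$ be obtained by moving the hyperplane of each facet $F$ outwards by $C\epsilon|Q|/|F|$, for a suitable $C$. Then $|B(Q,\epsilon)|\le(1+O(\epsilon))|Q|$, and $B(Q,\epsilon)$ contains every $Q'\in\mathcal F_m$ with $|Q\triangle Q'|\le\epsilon|Q|$.*

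*Proof.* For $K\in\mathcal F_{2m}$, let $K^t$ be obtained by moving each facet $F$ outwards by $dt/|F|$. By considering pyramids over the facets, we see that $K^t$ contains every convex $K'\supseteq K$ with $|K'\setminus K|\le t$. Minkowski's first inequality [16] gives, with $h$ the support function,
$$|K|^{1-1/d}|K^t|^{1/d}\le\frac1d\sum_F|F|\,h_{K^t}(u_F)\le|K|+2mt.$$
Thus $|K^t|\le|K|+O(t)$ for $t\lesssim|K|$. Assume $|Q|=1$. Taking $K=Q\cap Q'$ and $t=\epsilon$ gives $|\operatorname{conv}(Q\cup Q')|\le1+C\epsilon$. Now take $K=Q$ and $t=C\epsilon$. ∎

Let $B\in\mathcal F_m$ have diameter $O(1)$. Let $\ell_j$, $j\ge1$, be the affine functions that give on $B$ the distances to its facet hyperplanes. Let $\ell_j'$ be their linear parts, and put $\ell_0=1$. For $x\in\operatorname{int}B$, choose a set $J=J(x)$ of $d$ facet indices maximizing $D_J/\prod_{j\in J}\ell_j(x)$, where $D_J=|\det(\ell'_j)_{j\in J}|$. Call the numbers $\ell_j(x)$, $j\in J$, the *coordinates* of $x$, and write $\ell_i=\sum_{j\in J\cup\{0\}}c^J_{ij}\ell_j$. The *address* of a convex set with centroid $x$ consists of $J(x)$ and the integers $\lfloor\ln\ell_j(x)\rfloor$, $j\in J(x)$.

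**Lemma 3.** *Let $J=J(x)$ and $\Pi=\{h:|\ell'_j(h)|\le\ell_j(x),\ j\in J\}$. Then*
$$\Pi/d\subseteq M(x)\subseteq\Pi,\qquad\ell_i(x)\asymp\max_{j\in J\cup\{0\}}|c^J_{ij}|\,\ell_j(x).\tag{4}$$
*Let $0<\delta\le\min(\epsilon,1/2)$. Suppose that $E\subseteq B$ is convex, that $|E|\ge\delta$, and that its centroid $x$ lies in a cap of volume at most $\epsilon$. Then*
$$\ell_i(x)\le\sup_E\ell_i\le(d+1)\ell_i(x)\ \text{ for all }i,\qquad\delta\lesssim D_J^{-1}\prod_{j\in J}\ell_j(x)\lesssim\epsilon.\tag{5}$$
*Such sets have $O((\epsilon/\delta)\ln^{d-1}(1/\delta))$ possible addresses. Those with a given address lie in one parallelotope of volume $O(\epsilon)$.*

*Proof.* By Cramer's rule and the choice of $J$, $|c^J_{ij}|\ell_j(x)\le\ell_i(x)$ for $j\in J$. Hence $|c^J_{i0}|\le(d+1)\ell_i(x)$. Since $M(x)=\{h:|\ell'_i(h)|\le\ell_i(x)\ \forall i\}$, this gives (4). Then (5) follows from (2) and (3).

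The set $E$ lies in a slab of width $(d+1)\ell_j(x)$, so $\delta\lesssim\ell_j(x)\lesssim1$. Each integer in the address thus has $O(\ln(1/\delta))$ values. By (5), the last one has $O(\epsilon/\delta)$ values given the others. For the parallelotope take $\{0\le\ell_j\le(d+1)e^{1+\lfloor\ln\ell_j(x)\rfloor},\ j\in J\}$. ∎

The next lemma is the source of the constant $\kappa_r$. For $B\in\mathcal F_m$ with $|B|=1$, put
$$\mathcal C_r(B,\epsilon)=\{Q\in\mathcal C_r:Q\subseteq B,\ |B\setminus Q|\le\epsilon\}.$$

**Lemma 4.** *Let $0<2\delta\le\epsilon\le1/2$. There is a family of at most $C(\epsilon/\delta)^C\ln^{\kappa_r}(1/\delta)$ sets $U$, each of volume $O(\epsilon)$, such that every $Q\in\mathcal C_r(B,\epsilon)$ satisfies $|B\setminus(Q\cup U)|\le\delta$ for one of them.*

*Proof.* By John's theorem we may assume that $B$ lies between balls of radii $c$ and $C$ centered at $0$. Replace $B$ by $(1+C\epsilon)B$. Then $|B\setminus Q|\lesssim\epsilon$ still holds, and all $\ell_j\ge\epsilon$ on $Q$. Put $\Lambda=\ln(1/\delta)$.

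*Facets.* The set $B\setminus Q$ is the union of the caps cut off by the facets of $Q$. Discard those of volume less than $\delta/r$. Each remaining cap has $O((\epsilon/\delta)\Lambda^{d-1})$ possible addresses. It therefore suffices to show that $d+1$ of the caps lie in the fixed set $B\cap\{\min_j\ell_j\le C\epsilon\}$.

Choose a unit vector $u$ with $\langle u,u_F\rangle\le0$ for the $d$ largest facets of $Q$. The projection of $Q$ along $u$ has volume $\sum_F|F|\langle u,u_F\rangle_+\ge c$. So at least $d+1$ facets have $|F|\ge c/r$. Let $x$ be the centroid of the cap of such a facet, and let $\rho=\min_j\ell_j(x)$. The pyramid with base $F$ and apex $x+\rho u_F$ lies in $B\setminus\operatorname{int}Q$, so $\rho\lesssim\epsilon$. The claim now follows from (5).

*Vertices.* Call a coordinate of a vertex of $Q$ *free* if it exceeds $C_0\epsilon$. We first show that, for $C_0$ large enough,
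$$\text{the vertices of $Q$ have at most $d(r-d-1)$ free coordinates in all.}\tag{6}$$
Otherwise fewer than $d(d+1)$ coordinates are not free. There is then a nonzero affine map $\phi:\mathbb R^d\to\mathbb R^d$ with $\ell'_j(\phi(v))=0$ for each non-free coordinate $\ell_j(v)$. Scale it so that $\max_v\|\phi(v)\|=C_0\epsilon/d$. By (4), $\phi(v)\in M(v)$ for every vertex $v$. Hence $z\pm\phi(z)\in B$ for all $z\in Q$. Pyramids again give $|F|\,|\langle u_F,\phi(z)\rangle|\lesssim\epsilon$ for $z\in F$, and so
$$I(Q,\phi):=\sum_F\int_F|\langle u_F,\phi\rangle|\le C\epsilon,$$
with $C$ independent of $C_0$.

On the other hand, $I(Q,\phi)>0$ whenever $\phi\neq0$, because an affine field tangent to all facets vanishes at all vertices. Also, $I(Q,\phi)=\sup\{\int_Q\operatorname{div}(g\phi):g\in C^1,|g|\le1\}$ is lower semicontinuous. The members of $\mathcal P_r$ of volume at least $1/2$ in a fixed ball form a compact set. By homogeneity in $\phi$, we get $I(Q,\phi)\ge c\max_v\|\phi(v)\|$. For large $C_0$ this is a contradiction, which proves (6).

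Now project the upper facets of $\operatorname{conv}(B\times\{0\}\cup Q\times\{1\})$ to $\mathbb R^d$. This subdivides $B$ into $Q$ and $O(1)$ convex cells, whose vertices are vertices of $B$ or of $Q$. Discard the cells of volume less than $c\delta$, so that at most $\delta$ is lost.

Let $x$ be the centroid of a remaining cell. By (5), each $\ell_j(x)$ is comparable to $\ell_j(v)$ for some vertex $v$ of that cell. Apply (4) if $v$ is a vertex of $Q$. It follows that each coordinate of $x$ is comparable to $a$ or to $a\xi$, where $\xi$ is a free coordinate and $a$ belongs to a list of $O(1)$ numbers depending only on $B$ and $\epsilon$. The list consists of the $|c^J_{ij}|$, the $\epsilon|c^J_{ij}|$, and the values of the $\ell_j$ at the vertices of $B$.

For each cell, record $J(x)$, the numbers $a$, and the labels of the free coordinates involved. There are $O(1)$ possible records. Given the record, go through the cells in order, and specify $\lfloor\ln\xi\rfloor$ when $\xi$ first occurs. Suppose that a cell involves $k\ge1$ new free coordinates; necessarily $k\le d$. The first $k-1$ integers have $O(\Lambda)$ values each. The last has $O(\epsilon/\delta)$ values, since that coordinate enters the product in (5) with a positive integer exponent. By (6), the total exponent of $\Lambda$ is
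$$\sum(k-1)\le\frac{d-1}{d}\sum k\le\kappa_r.$$
These data determine all addresses up to $O(1)$ choices. Take for $U$ the union of the corresponding parallelotopes. ∎

Keep $B,\epsilon,\delta$ as in Lemma 4, and take the atoms of $B$ with $\theta=\delta/\epsilon$. For $Q\in\mathcal F_m(B,\epsilon)$, choose an atom as in Lemma 1(i) in each cap cut off by a facet of $Q$, and retain those of volume at least $2\delta$. The resulting set $S(Q)$ is the *code* of $Q$. Writing $A_S$ for the union of the atoms in $S$, we have
$$\#S(Q)\le m,\qquad A_{S(Q)}\subseteq B\setminus Q,\qquad|B\setminus Q|-|A_{S(Q)}|\le3m\delta.\tag{7}$$

**Lemma 5.** *If $\mathcal C_r\subseteq\mathcal F_m$, the members of $\mathcal C_r(B,\epsilon)$ have at most $C(\epsilon/\delta)^C\ln^{\kappa_r}(1/\delta)$ distinct codes.*

*Proof.* Let $U$ correspond to $Q$ in Lemma 4. Every $A\in S(Q)$ has $|A\cap U|\ge\delta$. By Lemma 1(ii), at most $C(\epsilon/\delta)^C$ atoms have this property. ∎

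### 5.2 Proof of Theorem 1

Let $m=r^d$ and $Z=n|\hat P_n\triangle P|/|P|$. By dyadic summation, it suffices to bound the probability that $x\le Z\le2x$. On this event $|P\setminus\hat P_n|\ge x|P|/(2n)$, because $|\hat P_n|\le|P|$.

Suppose first that $x\le cn$. Take $B=B(P,2x/n)$ and rescale so that $|B|=1$. By Lemma 2, $\hat P_n\in\mathcal C_r(B,\epsilon)$ with $\epsilon=Cx/n$. Let $\delta=1/n$. By (7), $A_{S(\hat P_n)}$ is void and has probability content at least $(x/2-C)/n$. A given set of this content is void with probability $O(e^{-x/2})$. Since $B$ is not random, Lemma 5 and a union bound give the result.

If $x>cn$, code the caps that $\hat P_n$ cuts from $P$ in the same way, with $B=P$, $|P|=1$ and $\theta=\delta=1/n$. By Lemma 1(ii), there are at most $Cn^C\le C'x^C$ codes in all, and the same union bound applies. ∎

### 5.3 Proof of Theorem 2

**The estimator.** Let $\hat Q$ be a maximum likelihood estimator on $\mathcal F_m$ based on the first $n_0=\lceil n/L\rceil$ points. The word "void" now refers to the other $N=n-n_0$ points. Let $B=B(\hat Q,L^3/n)$, and measure volumes in units of $|B|$. Put $\delta=1/n$ and $\epsilon=CL^3/n$. (Enlarging $B$ slightly to a rational polytope leaves only countably many cases, so the choices below raise no measurability issue.)

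Only finitely many classes $\mathcal C_r$ lie in $\mathcal F_m$. Define a law on codes by choosing uniformly one of these classes with $\mathcal C_r(B,\epsilon)\ne\emptyset$, and then uniformly one of its codes. For a set $S$ of atoms, let $w(S)$ be the probability that the code contains $S$. Since a code has at most $2^m$ subsets,
$$\sum_{S\supseteq S_1}w(S)\le2^mw(S_1)\quad\text{for every }S_1.\tag{8}$$
Let $\lambda=C_1\ln L$, with $C_1$ chosen below. Among the sets $S$ with $w(S)>0$ and $A_S$ void, let $\hat S$ maximize
$$N|A_S|+\ln w(S)-\lambda\,\#S.\tag{9}$$
The estimator is $\tilde P_n^{(m)}=B\setminus A_{\hat S}$.

**The first stage.** We always have $|A_{\hat S}|\le\epsilon$, so the normalized loss is at most $|\hat Q\triangle P|/|P|+C\epsilon$. By Theorem 1, applied with $x\ge L^2/2$, the event $|\hat Q\triangle P|>L^3|P|/(2n)$ contributes $O(1/n)$ to the risk.

Condition on a first sample outside this event. By Lemma 2, $P\in\mathcal C_r(B,\epsilon)$. By Lemma 5, $S^*=S(P)$ satisfies
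$$-\ln w(S^*)\le\kappa_rL+C\ln L.$$

**The second stage.** Let $D=B\setminus P$, and let $\mathcal N$ be the set of atoms with $|A\cap D|\ge\delta$. By Lemma 1(ii), $\mathcal N$ has at most $L^{C_2}$ subsets of size at most $m$. Take $C_1=C_2+3$. Any $A_S$ is void with probability at most $e^{-N|A_S\cap P|}$.

Suppose that $\hat S=S$ and that $S_1=S\cap\mathcal N$ differs from $S$. Comparing $S$ with $S_1$ in (9), we find
$$N|A_S\cap P|\ge N|A_S\setminus A_{S_1}|-m\ge\ln\frac{w(S_1)}{w(S)}+\lambda-m.$$
Summing over $S_1$ and then over $S$, and using (8), we obtain
$$\mathbb P[\hat S\not\subseteq\mathcal N]\le L^{C_2}2^me^{m-\lambda}\lesssim L^{-3}.$$
Also, except with probability $L^{-3}$, every $S\subseteq\mathcal N$ with $\#S\le m$ and $A_S$ void satisfies $N|A_S\cap P|\le\lambda$. The loss is at most $2\epsilon$, so these two exceptional events contribute $O(1/n)$ to the risk.

Outside them, $N|A_{\hat S}\cap P|\le\lambda$. Using (7), and comparing $\hat S$ with $S^*$ in (9), we get
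$$\begin{aligned}N|\tilde P_n^{(m)}\triangle P|&=N(|D|-|A_{\hat S}|)+2N|A_{\hat S}\cap P|\\&\le3m-\ln w(S^*)+(m+2)\lambda\le\kappa_rL+C\ln L.\end{aligned}$$
Finally, $n/(N|P|)=1+O(1/L)$. ∎

### 5.4 Proof of Theorem 3

Let $T=\operatorname{conv}(0,e_1,\dots,e_d)$, $\mu=|\cdot|/|T|$ and $\Delta=\{\alpha\ge0:\sum_j\alpha_j=1\}$. For $b\in(0,1]^d$, let $E(b)=\{z\ge0:\sum_jz_j/b_j<1\}$. For small $\tau$, write $\tau^\alpha=(\tau^{\alpha_j})_j$ and $E_\alpha=E(\tau^\alpha)$. For $\alpha,\beta\in\Delta$, we have
$$\mu(E_\alpha)=\tau,\qquad\mu(E_\alpha\cap E_\beta)\le d!\,\tau^{1+\|\alpha-\beta\|_1/2},\tag{10}$$
as is seen by enclosing the intersection in a box.

**Lemma 6.** *Fix nonempty relatively open sets $O_1,\dots,O_k\subseteq\Delta$ with disjoint closures. Suppose that for small $\tau$ and all $\omega\in\prod_iO_i$ we are given $P_\omega\subseteq T$ such that, uniformly in $\omega$,*
$$\mu\Big(P_\omega\triangle\big(T\setminus\textstyle\bigcup_iE_{\omega^i}\big)\Big)=O(\tau^{1+c}).\tag{11}$$
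*For large $n$ there are a value of $\tau$ and a prior on $\omega$ with the following property. Let $G_0$ be any known bounded set disjoint from $T$, and draw a fixed number $n'\le n\mu(T\cup G_0)$ of uniform points in $P_\omega\cup G_0$. Then every estimator, possibly randomized, has Bayes risk*
$$\mathbb E\,\mu\big((\hat G\triangle P_\omega)\cap T\big)\ge\frac{k(d-1)L-O(\ln L)}{n}.$$

*Proof.* Take $n\tau=(d-1)L-d\ln L$. In each $O_i$ choose $M\asymp((\ln n)/L)^{d-1}$ points at mutual $\ell^1$-distances at least $8dL/\ln n$. Let the $\omega^i$ be independent and uniform on these grids. Put $\zeta=(\ln n)^{-d}$. By (10), the $kM$ sets $E_\alpha$ contain pairwise disjoint *cores* $E'_\alpha$ of measure $\tau'=(1-\zeta)\tau$.

Count the loss only on the union of the cores, where it is at most $kM\tau$. Replace $P_\omega$ by $T\setminus\bigcup_iE'_{\omega^i}$. This changes the loss by $O(\tau\zeta)$, and the law of the sample by $O(n\tau\zeta)$ in total variation. So the Bayes risk changes by $o(1/n)$.

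All supports now have the same volume. Under the posterior, $E'_{\omega^i}$ is therefore uniform among the $N_i$ void cores of the $i$-th grid. If $N_i\ge2$, each point of these cores is misclassified with posterior probability at least $1/N_i$. The Bayes risk is thus at least $\tau'\sum_i\mathbb P[N_i\ge2]$.

Given $\omega$, each of the $M-1$ other cores of the $i$-th grid is void with the same probability $p\gtrsim e^{-n\tau}$. These events are pairwise negatively correlated. Chebyshev's inequality gives $\mathbb P[N_i=1]\le1/((M-1)p)\lesssim1/L$. ∎

Take $G_0=\emptyset$, $k=r-d-1$ and $P_\omega=T\setminus\bigcup_iE_{\omega^i}$. This proves the bound for $\mathcal F_r$, and hence for polygons.

For a polygon $P'$, consider its image under $(x,z)\mapsto((1-\sum_jz_j)x,z)$, where $x\in P'$ and $z$ ranges over the standard simplex of $\mathbb R^{d-2}$. This is a $d$-polytope with $d-2$ more vertices. Under its uniform law, $x$ is uniform on $P'$ and independent of $z$, whose law is known. The section of an estimator at an independent random $z$ gives a randomized estimator of $P'$ with no larger normalized risk. This proves the bound with constant $r-d-1$ for $\mathcal P_r$.

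It remains to achieve (11) with $P_\omega\in\mathcal P_r$ and $k\ge r-O_d(r^{(d-2)/(d-1)})$. We may assume that $r$ is large.

**A lattice covering.** Let $g_1,\dots,g_{d-1}$ be a basis of $\mathbb R^{d-1}$ whose $(d-1)^2$ entries are linearly independent over $\mathbb Q$, and let $g_d=-\sum_{j<d}g_j$. Then
$$\Gamma=\{(\langle g_j,z\rangle)_{j\le d}:z\in\mathbb Z^{d-1}\}$$
is a lattice in $H=\{\sum_jy_j=0\}$, and each coordinate is injective on $\Gamma$.

Call $b\in\mathbb R^d$ *admissible* if no $\gamma\in\Gamma$ satisfies $\gamma<b$. The admissible set is closed and $\Gamma$-invariant, it contains $0$, and $\sum_jb_j$ is bounded above on it. By compactness modulo $\Gamma$, this sum has a maximizer $b$. Since no $b_j$ can be increased, for each $j$ there is $\gamma^j\in\Gamma$ with $\gamma^j_j=b_j$ and $\gamma^j_l<b_l$ for $l\ne j$. By injectivity, the $\gamma^j$ are the only lattice points with $\gamma\le b$.

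The maximizer is unique modulo $\Gamma$. Indeed, another maximizer $b'$ satisfies $b_j-b'_j=\langle g_j,z_j\rangle$ for integer vectors $z_j$. Summing gives $\sum_{j<d}\langle g_j,z_j-z_d\rangle=0$, so all $z_j$ are equal. Hence $b-\beta$ is not admissible for $\beta\in H\setminus\Gamma$. In other words, $\beta<b+\gamma$ for some $\gamma\in\Gamma$.

Let $\Gamma_h$ be a translate of $h\Gamma$ in the hyperplane of $\Delta$ that avoids the relative boundary of $\Delta$. Let $\alpha^1,\dots,\alpha^k$ be its points in $\Delta$. Let $Y$ be the set of $y\in hb+\Gamma_h$ such that $y>\beta$ for some $\beta\in\Delta$. We have the following properties.

- **(a)** Every $\beta\ge0$ with $\sum_j\beta_j\le1$, other than the $\alpha^i$, satisfies $\beta<y$ for some $y\in Y$.
- **(b)** If $\alpha^i\le y$, equality holds in exactly one coordinate $j$. We then say that $(y,j)$ is *attached* to $i$. Each pair is attached to at most one $i$.
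- **(c)** For all $i$ and $j$, some $(y,j)$ is attached to $i$, namely with $y=\alpha^i+h(b-\gamma^j)$.

Both $k$ and $\#Y$ equal $c_\Gamma h^{1-d}+O_d(h^{2-d})$. So we can choose $h$ with $\#Y\le r-d$ and $k\ge r-O_d(r^{(d-2)/(d-1)})$.

**The polytopes.** Let $4\eta>0$ be smaller than all $y_j$ and all nonzero $|y_j-\alpha^i_j|$. By (a) and compactness, there is $\rho\in(0,\eta)$ such that every $\beta\ge0$ with $\sum_j\beta_j\le1+\rho$ satisfies one of the following:
$$\|\beta-\alpha^i\|_\infty<\eta\ \text{ for some }i,\qquad\text{or}\qquad\beta+2\rho\mathbf 1\le y\ \text{ for some }y\in Y.\tag{12}$$
Let the $O_i$ be neighborhoods of the $\alpha^i$, of radius at most $\rho$ and with disjoint closures. Given $\omega$, put $\tilde y_j=\omega^i_j$ if $(y,j)$ is attached to $i$, and $\tilde y_j=y_j$ otherwise. Define
$$P_\omega=\operatorname{conv}\big(\{e_1,\dots,e_d\}\cup\{\tau^{\tilde y}:y\in Y\}\big).$$
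For small $\tau$, this is a member of $\mathcal P_r$ contained in $T$. By (b) and the choice of $\eta$, for all $y$ and $i$ there is $j$ with $\tilde y_j\le\omega^i_j$. So every vertex satisfies $\sum_jz_j\tau^{-\omega^i_j}\ge1$, and $P_\omega$ misses every $E_{\omega^i}$.

Conversely, let $x\in T\setminus P_\omega$. An open halfspace that contains $x$ and misses $P_\omega$ contains no $e_j$. It therefore cuts from $T$ a set $E(\tau^\beta)$, with $\beta\ge0$ and
$$\sum_j\tau^{\tilde y_j-\beta_j}\ge1\quad\text{for all }y\in Y.\tag{13}$$
If $\sum_j\beta_j>1+\rho$, then $\prod_jx_j\le\tau^{1+\rho}$. Such points form a set of measure $O(\tau^{1+\rho/2})$.

Otherwise, (13) excludes the second case of (12) for small $\tau$, so $\beta$ is within $\eta$ of some $\alpha^i$. For each $j$, apply (13) to the $y$ given by (c). Every term except the $j$-th is at most $\tau^{2\eta}$, whence $\tau^{\omega^i_j-\beta_j}\ge1-d\tau^{2\eta}$. Thus $x\in(1-d\tau^{2\eta})^{-1}E_{\omega^i}$. This proves (11). ∎

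### 5.5 Proof of Theorem 4

By Corollaries 1 and 2, only a lower bound on the risk of $\hat P_n$ is needed. Fix $\eta\in(0,1/2)$, on which constants may now depend. Put
$$k=r-d-1,\qquad n\tau=(1-2\eta)(d-1)L,\qquad n\tau_1=(1-\eta)(d-1)L.$$
Let $P=T\setminus\bigcup_{i\le k}E_i$, where $E_i=E(\tau^{\alpha^i})$ and the $\alpha^i$ are fixed distinct points in the relative interior of $\Delta$. With probability tending to one, the following hold.

1. We have $\mu(\hat P_n\triangle T)\lesssim\tau$, and $\hat P_n\subseteq\{\|z\|<2,\ \min_jz_j\ge-C_1\tau\}$. This follows from Theorem 1 and Lemma 2.
2. Some void cap $E^*$ of $T$ has $\mu(E^*\cap\hat P_n)\ge(1-o(1))\tau_1$. To see this, take one grid and its cores as in Lemma 6, with $\tau_1$ in place of $\tau$. By Chebyshev's inequality, at least $L$ cores are void. The sets $E_\alpha\setminus E'_\alpha$ have total measure $o(1/n)$, so they are all void. By item 1, one of the void cores has measure $O(\tau/L)$ outside $\hat P_n$.
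3. Among the atoms of $T$ with $\theta=L^{-2}$, every void one with $\mu(A\setminus P)\ge1/n$ has $\mu(A\cap P)\le C(\ln L)/n$. Indeed, at most $L^C$ atoms have $\mu(A\setminus P)\ge1/n$, by Lemma 1(ii).

We claim that, on these events, each facet of $\hat P_n$ cuts less than $2/n$ from each $E_i$. Since $|\hat P_n|\le|P|$, the claim gives
$$\mu(\hat P_n\triangle P)\ge2\mu(\hat P_n\setminus P)\ge(2-o(1))k\tau,$$
and the theorem follows by letting $\eta\to0$.

Suppose that a facet $F$ cuts off a cap $E$ of $T$ with $\mu(E\cap E_i)\ge2/n$. Let $b_j=\sup_Ez_j$. Enclosing $E\cap E_i$ in a box gives $b_j\gtrsim\tau^{\alpha^i_j}/L$. Since $E$ contains points near $0$, its centroid $x$ satisfies $1-\sum_jx_j\ge c$, by (3). Hence $\prod_jb_j\lesssim\prod_jx_j\lesssim|M(x)|\lesssim\tau$. It follows that $b_j=\tau^{\alpha^i_j}L^{O(1)}$ for all $j$.

So $E$ contains no $e_j$, and the halfspace beyond $F$ is $H_F=\{\sum_jz_j/b_j<1\}$. Moreover, $E$ meets the other $E_{i'}$ in measure $o(1/n)$. Item 3, applied to an atom of $E$, now gives $\mu(E)\le(1+o(1))\tau$.

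Let $Q$ be the polyhedron defined by the other facets of $\hat P_n$. We show that, for a large constant $C_2$, every $z\in Q$ with $\|z\|\le2$ has all $z_j\ge-C_2\tau$. By item 1, with $C_1$ large, $\hat P_n$ contains a point $p$ with $0\le p_j\le C_1\tau$ and $p_l\ge1/(2d)$ for $l\neq j$. If $z_j<-C_2\tau$, the segment $[p,z]$ contains a point $q$ with $q_j=-2C_1\tau$ and $q_l\ge1/(4d)$ for $l\ne j$. Since $b_l\to0$ and $\tau/b_j\to0$, we have $q\notin H_F$. Thus $q\in\hat P_n$, contrary to item 1.

The part of $Q\cap H_F$ in the ball of radius $2$ therefore lies in the simplex $H_F\cap\{z\ge-C_2\tau\mathbf 1\}$, which shrinks to $0$. This part is nonempty, so by convexity all of $Q\cap H_F$ lies in that simplex. The simplex has measure
$$\Big(1+C_2\tau\sum_j b_j^{-1}\Big)^d\mu(E)\le(1+o(1))\tau.$$
Now cut $Q$ with the hyperplane of $E^*$. The result belongs to $\mathcal F_r$ and contains the sample. Its measure is at most $\mu(\hat P_n)+(1+o(1))\tau-(1-o(1))\tau_1<\mu(\hat P_n)$, a contradiction. ∎

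### 5.6 Proof of Theorem 5

By Corollary 2 and passage to subsequences, we may assume that $r\to\infty$. In this section **constants do not depend on $r$**. Put $\Lambda=\ln(n/r^3)$ and $L'=\ln\Lambda$.

**Lower bound.** Fix $k$, and take a regular polygon of area $1$ with $q=\lfloor r/(k+1)\rfloor$ vertices. Each vertex and the midpoints of its two edges span a triangle of area $\sigma\asymp q^{-3}$. In each triangle, independently, make $k$ corner cuts according to the prior of Lemma 6, with $\bar n=\lceil n\sigma/(1-q\sigma)\rceil$ in place of $n$. The resulting polygon is in $\mathcal P_r$.

Apply the lemma in each triangle, conditionally on the cuts in the others. The Bayes risk is at least
$$(1-o(1))\,q\sigma k\,\frac{\ln\ln\bar n}{\bar n}=(1-o(1))\frac{k}{k+1}\,\frac{rL'}{n}.$$
Then let $k\to\infty$.

**Three estimates.** Let $P\in\mathcal P_r$. By affine invariance, assume that it has area $1$ and perimeter $O(1)$. Consider a sample of size $t$. Let $\mathcal H$ be the class of intersections of at most $r$ closed halfplanes.

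The class $\mathcal H$ has VC dimension $v=2r+1$. By the $\varepsilon$-net theorem [6], under any law, the probability that $k\ge v$ independent points all lie in some member of mass less than $1-\varepsilon$ is at most $2(2ek/v)^v2^{-k\varepsilon/2}$. Let $W\subseteq P$ be fixed. Given that $k$ points fall in $W$, the expected supremum of $|W\setminus Q|$ over the $Q\in\mathcal H$ containing the sample is therefore at most $C|W|\frac r{k+1}\ln(2+k/r)$. We have $\mathbb E(k+1)^{-1}\le(t|W|)^{-1}$ and $\ln(2+k/r)\le\ln(2+t|W|/r)+k/(t|W|)$. Averaging over $k$ gives the first estimate:
$$\mathbb E\sup_Q|W\setminus Q|\lesssim\frac rt\ln\Big(2+\frac{t|W|}r\Big).\tag{14}$$

Next, let $W_s$ be the union of the caps of $P$ of area at most $s$. We show that
$$|W_s|\lesssim rs\Lambda\qquad(s\ge1/n).\tag{15}$$
Let $l=l(u,s)$ be the length of the chord bounding the cap of area $s$ with outer normal $u$, and let $p$ be the depth of that cap. Let $\varphi(u)$ be the angle from $u$ to the nearest edge normal. Comparison with the tangent cone gives $l\le2p/\varphi$. Since $s\ge pl/2$, we get $l^2\le4s/\varphi$.

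The hull $\hat K_t$ has $O(r)$ edges longer than $1/r$. As in [15], the Blaschke–Petkantschin formula and the relation $ds=l\,dp$ bound the expected number of its other edges by
$$Ct^2\int_0^1(1-s)^{t-2}\int_{S^1}\min(l^2,r^{-2})\,du\,ds.$$
The set $\{\varphi\le x\}$ has measure at most $2rx$, so the inner integral is $O(rs\ln(2+1/(sr^3)))$. The expected number of edges is thus $O(r\ln(2+t/r^3))$. By Efron's identity [9], $\mathbb E|P\setminus\hat K_t|$ is the expected number of edges of $\hat K_{t+1}$ divided by $t+1$. For $s\le1/2$ and $t=\lceil1/s\rceil$, each point of $W_s$ lies outside $\hat K_t$ with probability at least $c$. This proves (15), the case $s>1/2$ being trivial.

Finally, let $V_s$ be the union of the void caps of $P$ of area at least $s$. A void cap with area in $[2^js,2^{j+1}s]$ lies in $A^*$ for some void atom $A\subseteq W_{2^{j+1}s}$ with $|A|\ge(1-\theta)2^js$. Lemma 1 and (15) give, for $t\le n$ and $s\ge1/t$,
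$$\mathbb E|V_s|\le C_\theta\sum_{j\ge0}r\Lambda2^js\,e^{-(1-\theta)t2^js}\le C'_\theta\,r\Lambda s\,e^{-(1-\theta)ts}.\tag{16}$$

**The estimator.** Fix $\eta\in(0,1/2)$. Let $B$ be a maximum likelihood estimator on $\mathcal P_r$ based on the first $n_0=\lceil\eta n\rceil$ points. We have $P\setminus B\subseteq V_s\cup(W_s\setminus B)$. With $s=4L'/n_0$ and $\theta=1/2$, (14)–(16) give
$$\mathbb E|B\triangle P|\le C_\eta rL'/n.\tag{17}$$

Let $N=n-n_0$ and $\lambda=(1-\eta)^{-4}L'/N$. Consider the members of $\mathcal H$ that contain the last $N$ points. Among them, let $Q_1$ minimize $|Q\setminus B|$. Let $Q_2$ minimize $|Q\cap B|$, under the further condition that each defining halfplane cuts from $B$ an area of at least $\lambda|B|$; the whole plane is allowed. The estimator is
$$\tilde P=(Q_1\setminus B)\cup(Q_2\cap B).$$

**Its risk.** The polygon $P$ is a candidate for $Q_1$. Dropping those of its halfplanes that cut less than $\lambda|B|\le\lambda$ from $B$ gives a candidate for $Q_2$. Hence
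$$|\tilde P\triangle P|\le r\lambda+2|(P\setminus B)\setminus Q_1|+2|(P\cap B)\setminus Q_2|.\tag{18}$$

Let $D=B\setminus P$, and let $W$ be the union of the caps $E$ of $B$ with $|E\cap D|\ge\eta|E|$. Apply Lemma 1 to $B$ with $\theta=\eta/2$. Each such cap lies in $A^*$ for an atom with $|A\cap D|\ge\eta|A|/2$. So $|W|\le C_\eta|D|$. By (14), (17) and Jensen's inequality,
$$\mathbb E|(P\setminus B)\setminus Q_1|+\mathbb E|(P\cap W)\setminus Q_2|\lesssim\frac rn\ln(2+C_\eta L')=o(rL'/n).$$

By the $\varepsilon$-net theorem, the event $|B|<1-\eta$ has probability at most $e^{-c_\eta n}$, and it is negligible in (18). Outside this event, a cap cut off by $Q_2$ and not contained in $W$ meets $P$ in area at least $s=(1-\eta)^2\lambda$. Its part in $P$ therefore lies in the set $V_s$ of the second sample. By (16) with $\theta=\eta$,
$$\mathbb E|V_s|\le C_\eta\,rs\,\Lambda^{1-1/(1-\eta)}=o(rL'/n).$$
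The risk is thus at most $((1-\eta)^{-5}+o(1))\,rL'/n$. Let $\eta\to0$. ∎

### 5.7 Proof of Theorem 6

Let $m(n)\to\infty$ so slowly that Theorem 2 applies to $\tilde P=\tilde P_n^{(m(n))}$ with a constant $C\le\frac12\ln L$. Put $\rho=n^{-3/4}$ and
$$\tilde P_n^{\rm ad}=\begin{cases}\tilde P&\text{if }|\tilde P\triangle\hat K_n|\le\rho|\hat K_n|,\\ \hat K_n&\text{otherwise.}\end{cases}$$
The bound on $\mathcal K$ follows from the triangle inequality.

Let $P\in\mathcal C_r$, and measure volumes in units of $|P|$. Put $s=6(\ln n)/n$. By Lemma 1 with $\theta=1/2$, the probability that some cap of volume $s$ is void is $O(s^{-1}e^{-ns/2})=O(n^{-2})$. This event adds $O(n^{-2})$ to the risk.

Outside it, $P\setminus\hat K_n$ is covered by the caps of volume $s$. Lemma 3, applied after an affine map and with $\delta=\epsilon=s$, gives $|P\setminus\hat K_n|\le Cs\ln^{d-1}n\le\rho/4$ for large $n$. If $\hat K_n$ is selected, then $|\tilde P\triangle P|\ge\rho(1-\rho/4)-\rho/4\ge\rho/4$. In either case the loss of $\tilde P_n^{\rm ad}$ is at most that of $\tilde P$, and Theorem 2 completes the proof. ∎
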